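# Pareto-Conformity Beyond a Single Alternative: Braess's Paradox for Time-Based Psychological Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Single Alternative Path problem, a psychological model splits the drivers between an original route and one suggested alternative. The model is Pareto-conform if a dominating alternative never increases the overall travel time. We ask which models keep this property when $k\ge2$ alternatives are suggested and any route, including the original one, may be improved. We consider all *time-based* models, in which the outcome is the unique split that the drivers accept at the travel times it causes. Costs may be arbitrarily steep. On networks whose routes overlap in all possible ways, we show that a conform time-based model is constant or never uses more than two routes at once. No continuity or rationality is assumed. On the same networks, the User Equilibrium has the smallest worst-case loss among all time-based models whose outcomes include an open set of splits. We characterize this optimal factor for every $k$; for two alternatives it is $2$.

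## 1 Introduction

A traffic authority that suggests routes would like to rely on a simple rule: replacing a route by a faster one does no harm. Bläsius et al. [3] formalized this rule as *Pareto-conformity* and built their algorithms for the Single Alternative Path (SAP) problem on it. They proved it for the System Optimum and for a family of Quotient Models, which includes the User Equilibrium. In the latter models, the agents only compare the travel times of the two routes.

With a second alternative, Braess's paradox [4] shows that the User Equilibrium loses this property. The paradox is commonly blamed on selfishness, and the framework of [3] lets us test this explanation by varying the psychological model. The agents could be noisy, biased, or willing to accept slower routes. We therefore ask whether *any* way of reacting to travel times remains conform with several alternatives, and which one comes closest.

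**Our Contribution.** In Section 2, we extend psychological models and conformity to $k$ alternatives. We call a model time-based if its outcome is the unique split that the agents accept at the resulting travel times. We call a network rich if its routes overlap in all possible ways.

In Section 3, we show that a conform time-based model on a rich network is constant or never uses more than two routes at once (Theorem 8).

In Section 4, we measure the failure by the largest factor by which faster routes can increase the overall travel time. We consider time-based models that are flexible, meaning that their outcomes include an open set of splits. On rich networks, none of them has a smaller factor than the User Equilibrium, whose factor is a combinatorial constant $\rho_k$ (Theorem 12). If the original route has to stay fixed, as in SAP, the factor for $k\ge2$ still exceeds $1$ and is at least $\rho_{k-1}$. On an arbitrary network, a flexible time-based model with a continuity property can be conform only if the User Equilibrium is (Theorem 15).

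Our constructions use only Bureau of Public Roads (BPR) cost functions, but with unbounded exponents. In Section 5, we show that Theorem 8 needs both the unbounded exponents and the option to improve the original route.

**Related Work.** Paradoxes are known for several individual models of behavior. These include stochastic route choice [14, 16], bounded rationality [6], choice aversion [9], and limited knowledge of the network [1]. We are not aware of an earlier result that quantifies over all time-based models, or that optimizes the severity of the paradox over them.

For the User Equilibrium, Milchtaich [11] characterized the undirected two-terminal networks that are immune to the paradox, and Fujishige et al. [7] treated general set systems. Roughgarden [13] showed that its worst-case severity is $\lfloor n/2\rfloor$ in single-commodity networks with $n$ vertices, and Lin et al. [10] showed that it can be exponential with two commodities. There, the agents may use every path. Here, as in [3], they use only the given routes.

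The form of Theorem 8 recalls Gibbard's impossibility theorem [8], where two outcomes are also exceptional. Our proof borrows Minty's parametrization of monotone operators [12], although we do not assume monotonicity. It also uses first-order sensitivity analysis, which Steinberg and Zangwill [15] and Dafermos and Nagurney [5] applied to the paradox for the User Equilibrium.

## 2 A Framework for Multiple Alternatives

**Networks.** Let $k\ge1$ and $N=\{0,\dots,k\}$. A *network* is a directed graph with an original $st$-route $Q=P_0$ and alternative $st$-routes $P_1,\dots,P_k$. The *type* of an edge is the set of all $i$ such that $P_i$ contains it, and we ignore edges on no route. Singleton types are *private*, and all others are *shared*. We assume that every route has a private edge.

A network is *rich* if every non-empty proper subset of $N$ is a type. For $k=2$, this says that any two routes share an edge that the third avoids. To obtain a rich network, take one edge per type and let each route visit its edges in a common order, using private connecting edges.

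For $z\in\mathbb R^N$ and $S\subseteq N$, we write $z(S)=\sum_{i\in S}z_i$. The indicator vector of $S$ is $\mathbf 1_S$, and we abbreviate $\mathbf 1=\mathbf 1_N$ and $e_i=\mathbf 1_{\{i\}}$. Inequalities between vectors hold in every component.

**Instances.** We normalize the demand to $1$. A *split* is a point of $\Delta=\{x\in\mathbb R^N_{\ge0}: x(N)=1\}$. Edges of the same type carry the same flow, so only the sum of their costs matters. An *instance* $I$ assigns to every type $S$ a positive, continuous, non-decreasing function $\tau_S$ on $[0,1]$, where the private functions $\tau_i=\tau_{\{i\}}$ are strictly increasing. The travel times of the routes under a split $x$ are
$$L^I(x)=\sum_S \tau_S(x(S))\,\mathbf 1_S .$$

A *BPR function* has the form $ay^\beta+b$ with $a\ge0$, $b>0$ and a positive integer $\beta$, which may depend on the type. We repeatedly use three facts.

- Any two points $(y,u)$ and $(y',u')$ with $0\le y<y'$ and $0<u<u'$ lie on a BPR function. Solving for $a$ and $b$ gives $b\to u$ as $\beta\to\infty$.
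- At one point $y$, we can prescribe any positive value and any non-negative derivative. Take $\beta=1$ if $y=0$, and $\beta$ large otherwise.
- For strictly increasing BPR functions $f_i$, there is a *separable instance* with $L^I_i(x)=f_i(x_i)$. Give the shared types small constant costs and subtract these from the $f_i$.

**Psychological Models.** A *psychological model* on a fixed network assigns to every instance $I$ a split $x^I$, its *outcome*. The overall travel time is $\mathcal C(I)=x^I\cdot L^I(x^I)$. A pair $(x,L)$ is *stable* if $x=x^I$ and $L=L^I(x)$ for some instance $I$. In other words, the agents accept the split $x$ when they experience the travel times $L$.

**Definition 1.** A model is *time-based* if $x^I=x$ whenever $(x,L^I(x))$ is stable. It is *flexible* if its outcomes include a non-empty open subset of $\Delta$. It is *closed* if the stable pairs form a closed subset of $\Delta\times\mathbb R_{>0}^N$.

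Thus, time-based agents may take the layout of the network into account, but they learn about the cost functions only through the travel times they experience. Every condition on $(x,L^I(x))$ that has exactly one solution in each instance defines a time-based model. Conditions with several solutions are not covered.

The *User Equilibrium* requires that $x_i>0$ only if $L_i$ is minimal. In a random utility model, such as logit or probit, each agent minimizes $L_i+\xi_i$ for a random vector $\xi$ with a fixed density. In both cases, solutions exist by the usual fixed point argument. Two solutions $x,x'$ satisfy $(x'-x)\cdot(L^I(x')-L^I(x))\le0$, by comparing the two choices of each agent. As the private costs are strictly increasing, this forces $x=x'$. Hence these models are time-based. The User Equilibrium is also closed and flexible, since $(x,\mathbf 1)$ is stable for every $x$.

In a closed time-based model, the outcome of a family of instances $I_t$ is continuous in $t$ whenever $L^{I_t}(x)$ is continuous in $(t,x)$. Indeed, every limit point of outcomes yields a stable pair of the limit instance, and is therefore its outcome.

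**Conformity.** An instance $I'$ *dominates* $I$, written $I'\preceq I$, if they agree on the shared types and every private cost function of $I'$ is pointwise at most that of $I$. This corresponds to replacing routes by faster ones with the same overlaps.

**Definition 2.** The *Braess ratio* of a model is the supremum of $\mathcal C(I')/\mathcal C(I)$ over all $I'\preceq I$. The model is *conform* if this ratio is $1$.

For $k=1$ and unchanged $Q$, this is the weak Pareto-conformity of [3]. The models shown to be Pareto-conform there also tolerate a faster $Q$. This is immediate for the System Optimum. For the Quotient Models, [3, Section 4] shows $\mathcal C\le g(x_1)L_1$ for a non-decreasing $g\ge0$, with equality if $x_1>0$, and a faster $Q$ does not increase $x_1$.

All instances that we construct consist of BPR functions. Our negative results therefore also hold for models that are defined only on such instances.

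## 3 Conformity with More Than Two Routes

In this section, we fix a time-based model on a rich network. We first show that the model is necessarily regular. We then use a single linear relation between its splits and travel times to construct a paradox.

### 3.1 Regularity of Time-Based Models

A *slope matrix* is a matrix $M=\sum_S m_S\mathbf 1_S\mathbf 1_S^{\mathsf T}$, summed over the types, with all $m_S\ge0$ and $\mu=\min_i m_{\{i\}}>0$. It is the Jacobian of $L^I$ at a split where the cost functions have derivatives $m_S$. Two different stable splits cannot occur in one instance, and the next lemma makes this quantitative.

**Lemma 3.** *Let $M$ be a slope matrix, and let $(x,L)$ and $(x+\delta,L+D)$ be stable with $2\sum_S m_S|\delta(S)|\le\min_i L_i$. Then $\|D-M\delta\|_1\ge\mu\|\delta\|_\infty/k$.*

*Proof.* Let $a=D-M\delta$ and $\theta=\|\delta\|_\infty/k$, and assume $\|a\|_1<\mu\theta$. Then $\delta\neq0$. As $\delta(N)=0$, there are $p,q$ with $\delta_p\ge\theta$ and $\delta_q\le-\theta$.

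We construct coefficients with $D=\sum_S c_S\mathbf 1_S$. Start with $c_S=m_S\delta(S)$, which represents $M\delta$, and treat each $i\in N$ as follows.

- If $|\delta_i|\ge\theta$, add $a_i$ to $c_{\{i\}}$.
- Otherwise, let $j=p$ if $a_i\ge0$ and $j=q$ if $a_i<0$. Add $a_i$ to $c_{\{i,j\}}$ and subtract it from $c_{\{j\}}$.

In the second case, $i,p,q$ are distinct, so $\{i,j\}$ is a type. Moreover, $\delta(\{i,p\})>0>\delta(\{i,q\})$. A private coefficient is modified only if its initial absolute value is at least $\mu\theta$, and it changes by at most $\|a\|_1$. Hence every non-zero $c_S$ has the sign of $\delta(S)$, and $c_{\{i\}}=0$ only if $\delta_i=0$. The types $\{p\}$ and $\{q\}$ show $2\mu\theta\le\sum_S m_S|\delta(S)|$, so
$$\sum_S|c_S|\le\sum_S m_S|\delta(S)|+2\|a\|_1<\min_i L_i .$$

We can thus choose $u_S>|c_S|$ with $\sum_S u_S\mathbf 1_S=L$, by taking $u_S$ slightly above $|c_S|$ for shared types and giving the remainder to the private ones. Choose BPR functions with $\tau_S(x(S))=u_S$ and $\tau_S(x(S)+\delta(S))=u_S+c_S$. If $c_S=0$, we use a constant for shared $S$, while for private $S$ only one point is prescribed. The resulting instance has $L^I(x)=L$ and $L^I(x+\delta)=L+D$. Its outcome is both $x$ and $x+\delta$, a contradiction. ∎

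For $\varepsilon>0$ and $b\in B_\varepsilon=(4\varepsilon,\infty)^N$, let $X_\varepsilon(b)$ be the outcome of the separable instance with $f_i(y)=b_i+\varepsilon y$. As the model is time-based, whenever $L-\varepsilon x\in B_\varepsilon$ we have
$$(x,L)\text{ is stable}\iff x=X_\varepsilon(L-\varepsilon x).\tag{1}$$

**Lemma 4.** *The map $X_\varepsilon$ is Lipschitz continuous, and the model is closed.*

*Proof.* Any two splits satisfy $\|x'-x\|_1\le2$. Thus Lemma 3 applies with $M=\varepsilon\,\mathrm{Id}$ and gives $\|b'-b\|_1\ge\varepsilon\|X_\varepsilon(b')-X_\varepsilon(b)\|_\infty/k$. For small $\varepsilon$, (1) holds in a neighborhood of any given point of $\Delta\times\mathbb R^N_{>0}$, which shows closedness. ∎

**Lemma 5.** *Assume that the model is not constant and that some outcome has at least three positive entries. Then there are a stable pair $(x,L)$, where $x$ has at least three positive entries, and vectors $u$ and $w\ne0$ such that the stable pairs $(x+\delta,L+D)$ satisfy*
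$$w\cdot D=u\cdot\delta+o(\|\delta\|+\|D\|)\qquad\text{as }(\delta,D)\to0.\tag{2}$$

*Proof.* Take two different outcomes, one of which, $x^*$, has at least three positive entries. By (1), both are values of $X=X_\varepsilon$ for small $\varepsilon$. Let $B'\subseteq B_\varepsilon$ be the open set on which $X$ has at least three positive entries.

By Rademacher's theorem, $X$ is differentiable almost everywhere. If its derivative vanished almost everywhere on $B'$, the Lipschitz map $X$ would be locally constant there. Then $X^{-1}(x^*)$ would be a non-empty, proper, open and closed subset of the connected set $B_\varepsilon$. Hence $X$ has a Jacobian $J\ne0$ at some $b\in B'$.

Let $x=X(b)$ and $L=b+\varepsilon x$. By (1), nearby stable pairs satisfy $\delta=J(D-\varepsilon\delta)+o(\|\delta\|+\|D\|)$. Let $w$ be a non-zero row of $J$, say row $i$, and let $u=e_i+\varepsilon w$. ∎

### 3.2 Speeding Up a Single Route

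The agents do not observe the slopes of the cost functions. We can therefore choose them freely without changing the outcome.

**Lemma 6.** *Let $(x,L)$ be stable, let $M$ be a slope matrix, and let $j\in N$. There is an instance $I$ with outcome $x$ and travel times $L$ for which the following holds. If $I_t$ arises by subtracting a small $t>0$ from $\tau_j$, then its outcome $x+\delta_t$ and its travel times $L+D_t$ satisfy*
$$\|\delta_t\|+\|D_t\|=O(t)\qquad\text{and}\qquad D_t-M\delta_t=-te_j+o(t).$$

*Proof.* Write $L=\sum_S u_S\mathbf 1_S$ with all $u_S>0$, and let $\tau_S$ be a BPR function with value $u_S$ and derivative $m_S$ at $x(S)$. The outcome is $x$. As the model is closed, $\delta_t\to0$ for $t\to0$, and thus $D_t=M\delta_t-te_j+o(\|\delta_t\|)$. For small $t$, Lemma 3 gives $\mu\|\delta_t\|_\infty/k\le t+o(\|\delta_t\|)$. Hence $\|\delta_t\|=O(t)$, and both claims follow. ∎

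We call a vector *heavy* if it has two entries that each exceed the sum of the absolute values of its negative entries. Heavy vectors form an open set, which contains every non-negative vector with two positive entries.

**Lemma 7.** *For every heavy $z$ and every $y\in\mathbb R^N$, there is a slope matrix $M$ such that $Mz-y$ is a multiple of $\mathbf 1$.*

*Proof.* Let $z_p$ and $z_q$ be the two entries from the definition, and let $Z=\{i:z_i\le0\}$. Let $v\ge0$ differ from $y-z$ by a multiple of $\mathbf 1$, and let $\lambda=\|v\|_1$. The vector
$$\lambda\mathbf 1_{N\setminus\{p\}}+\lambda\mathbf 1_{N\setminus\{q\}}+\sum_{i\in Z}v_i\mathbf 1_{\{i,p\}}$$
equals $v+2\lambda\mathbf 1$ on $Z$ and is at most $2\lambda$ elsewhere. Adding non-negative multiples of $e_i$ for $i\notin Z$, we obtain $v+2\lambda\mathbf 1=\sum_S c_S\mathbf 1_S$ with $c_S\ge0$, using only types with $z(S)>0$. The matrix $M=\mathrm{Id}+\sum_S \frac{c_S}{z(S)}\mathbf 1_S\mathbf 1_S^{\mathsf T}$ satisfies $Mz=z+v+2\lambda\mathbf 1$. ∎

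**Theorem 8.** *A conform time-based model on a rich network is constant, or each of its outcomes uses at most two routes. For every other time-based model on such a network, there is an instance with BPR functions in which subtracting a constant from one private cost function increases the overall travel time.*

*Proof.* It suffices to prove the second statement. Take $x,L,u,w$ from Lemma 5, and assume that no such instance exists. We derive two properties of the line $x+\mathbb Rw$.

*Every heavy point of the line is non-negative.* Let $z=x+\gamma w$ be heavy. By Lemma 7, there is a slope matrix $M$ such that $Mz$ equals $\gamma u-L$ up to a multiple of $\mathbf 1$. Apply Lemma 6 with this matrix and any $j$. Using (2), the symmetry of $M$, and $\mathbf 1\cdot\delta_t=0$, we get
$$\begin{aligned}\mathcal C(I_t)-\mathcal C(I)&=x\cdot D_t+L\cdot\delta_t+o(t)\\&=z\cdot D_t-(\gamma u-L)\cdot\delta_t+o(t)\\&=z\cdot(D_t-M\delta_t)+o(t)=-tz_j+o(t).\end{aligned}$$
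The left-hand side is not positive by assumption, so $z_j\ge0$.

*Neither $w$ nor $-w$ is heavy.* As we may negate both $u$ and $w$ in (2), it suffices to consider $w$. If $w$ is heavy, choose $M$ such that $Mw$ equals $u$ up to a multiple of $\mathbf 1$. For every $j$, Lemma 6 and (2) give $o(t)=w\cdot(D_t-M\delta_t)=-tw_j+o(t)$. This contradicts $w\ne0$.

The non-negative points of the line form a closed segment, possibly a single point, or a ray. An endpoint of this set has at most one positive entry. Otherwise, it would be heavy, and the points slightly beyond it would be heavy without being non-negative.

In the case of a segment, $x$ is a convex combination of the endpoints and has at most two positive entries, a contradiction. In the case of a ray, its direction $w'\in\{w,-w\}$ is non-negative, and $x$ is the endpoint plus a non-negative multiple of $w'$. Then $w'$ has at least two positive entries and is heavy, again a contradiction. ∎

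Both exceptions occur. Constant models are conform, and so is the User Equilibrium between two fixed routes. The System Optimum is conform for every $k$, but it depends on the slopes of the cost functions and is not time-based.

## 4 Severity of the Paradox

We now determine how close a flexible model can come to conformity. A *weighting* $c$ assigns a number $c_S\ge0$ to each $S\subseteq N$. Its vector of *degrees* is $\deg c=\sum_S c_S\mathbf 1_S$. We call $c$ *unbalanced* if it has a *witness*, that is, a vector $\delta$ with $\delta(N)=0$ and $\delta(S)>0$ whenever $c_S>0$. By a small perturbation, we may assume that a witness has no zero entry.

Intuitively, $\delta$ is a shift of traffic that increases the flow on all weighted types at once. Let $\rho_k$ be the supremum of all $\rho\ge1$ for which some unbalanced weighting on $k+1$ elements has all its degrees in $[\rho-1,\rho]$. We evaluate this constant in Section 4.4.

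### 4.1 The User Equilibrium

**Lemma 9.** *On every network, the User Equilibrium has Braess ratio at most $\rho_k$.*

*Proof.* Let $I'\preceq I$ have outcomes $x',x$, travel times $L',L$, and cost functions $\tilde\tau_S,\tau_S$, respectively. Scale the costs such that $\mathcal C(I)=1$, and assume $\rho=\mathcal C(I')>1$. Then $\min_iL_i=1$, $\min_iL'_i=\rho$, and $\delta=x'-x\ne0$.

Let $c_S=\tilde\tau_S(x'(S))$ for the types with $\delta(S)>0$, and $c_S=0$ otherwise. All remaining types satisfy $\tilde\tau_S(x'(S))\le\tau_S(x(S))$, so
$$\deg c\le L'\le\deg c+L .$$
If $\delta_i>0$, then route $i$ is used in $x'$ and has degree at most $\rho$. If $\delta_i<0$, then it is used in $x$ and has degree at least $\rho-1$.

We now adjust the degrees one at a time, keeping $\delta$ as a witness. For $\delta_i>0$, add weight to $\{i\}$ until the degree is $\rho$. For $\delta_i<0$, move weight from sets $S\ni i$ to $S\setminus\{i\}$ as long as the degree exceeds $\rho$. Finally, fix $p$ with $\delta_p>0$, and let every $i$ with $\delta_i=0$ belong to exactly those weighted sets that contain $p$. All degrees are now in $[\rho-1,\rho]$. ∎

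### 4.2 A Matching Bound for Every Flexible Model

For an unknown model, we cannot compute the outcome of an instance. Instead, we find two suitable stable pairs and fit instances to them. We first show that a positive stable split remains stable at every higher level of congestion.

**Lemma 10.** *Consider a closed time-based model on any network. Let $(x,L)$ be stable with $x>0$, and let $\lambda>x\cdot L$. Then there is a stable pair $(x,L')$ with $L'\ge L$ and $x\cdot L'=\lambda$.*

*Proof.* For an integer $\beta>1/\min_iL_i$ and $t\ge0$, consider the separable instance with
$$f_i(y)=L_i+t+\frac{(y/x_i)^\beta-1}{\beta}.$$
For $t=0$, its outcome is $x$. Its overall travel time is continuous in $t$ and at least $t$. Hence some $t$ yields a stable pair $(\hat x,\hat L)$ with $\hat x\cdot\hat L=\lambda$ and $\hat L\ge L-\mathbf 1/\beta$.

Let $\beta\to\infty$. From $\hat x_i(\hat x_i/x_i)^\beta\le\beta\lambda$, we get $\limsup\hat x_i\le x_i$ for every $i$, and thus $\hat x\to x$. As $x>0$, the vectors $\hat L$ are bounded. Any limit point $L'$ of them has the claimed properties. ∎

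The two pairs in Lemma 10 have the same split. We can separate the splits slightly in a prescribed direction, which suffices to activate steep cost functions.

**Lemma 11.** *Consider a time-based model on any network. Let $\rho\ge1$ and $F\subseteq N$, and let $U\subseteq\Delta$ be non-empty and open. Assume that for every $x\in U$ there are stable pairs $(x,L)$ and $(x,L')$, a weighting $c$ of the types, and a witness $\delta$ of $c$ without zero entries such that*

1. *$x\cdot L'>\rho\,x\cdot L$,*
2. *the vector $R=L'-\deg c$ is positive, and*
3. *$(R_i-L_i)\,\delta_i>0$ whenever $\delta_i<0$ or $i\in F$.*

*Then there are instances $I'\preceq I$ that agree on the routes in $F$ and satisfy $\mathcal C(I')>\rho\,\mathcal C(I)$.*

*Proof.* A positive weight on $\{i\}$ implies $\delta_i>0$, so deleting it preserves all conditions. We may thus assume that only shared types are weighted. As all inequalities are strict, we may also take $c$ and $\delta$ to be rational.

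Choose a rational $T$ with $x\cdot L<T<x\cdot L'/\rho$. For every $i$ covered by condition 3, choose a rational $v_i$ strictly between $L_i$ and $R_i$. Label $x$ with $(c,\delta,T,v)$.

There are countably many labels. By the Baire category theorem, the splits with some fixed label are dense in a non-empty open subset of $U$. Hence there are $x$ and $x'$ with this label whose difference $x'-x$ is a witness of $c$ with the same signs as $\delta$. From now on, $L$ belongs to $x$, while $L'$ and $R$ belong to $x'$. The common $v$ ensures that condition 3 still holds. The common $T$ ensures that $x'\cdot L'>\rho\,x\cdot L$.

Let $\eta>0$ be small. In both instances, give each shared type $S$ a BPR function with value $\eta$ at $x(S)$ and value $\eta+c_S$ at $x'(S)$. Let $n_i$ be the number of shared types containing $i$. The private cost of route $i$ should be $L_i-n_i\eta$ at $x_i$ in $I$, and $R_i-n_i\eta$ at $x'_i$ in $I'$. Both values are positive.

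If condition 3 covers $i$, then one strictly increasing BPR function attains both values, and we use it in both instances. Otherwise, we have $x'_i>x_i$. In $I$, we then take a BPR function with the required value at $x_i$ and value $L_i+R_i$ at $x'_i$. In $I'$, we multiply it by $(R_i-n_i\eta)/(L_i+R_i)<1$.

Now $I'\preceq I$, $L^I(x)=L$ and $L^{I'}(x')=L'$. As the model is time-based, the outcomes are $x$ and $x'$. ∎

It remains to supply the weightings. The idea is that differences between travel times can be realized by additional weighted sets, provided that the witness is sorted like the travel times.

**Theorem 12.** *On a rich network, every flexible time-based model has Braess ratio at least $\rho_k$, and the User Equilibrium has Braess ratio exactly $\rho_k$. If $k\ge2$ and the cost of $Q$ may not change, the ratio of every such model is still at least $\rho_{k-1}$.*

*Proof.* The statement on the User Equilibrium follows from the first bound and Lemma 9. We prove both bounds together. Let $F=\emptyset$ for the first and $F=\{0\}$ for the second, and let $A=N\setminus F$ and $m=|A|-1$.

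We may assume $\rho_m>1$. Let $c^0$ be an unbalanced weighting on $A$ with degrees in $[\sigma-1,\sigma]$, where $\sigma>1$. It suffices to verify the conditions of Lemma 11 for every $\rho\in[1,\sigma)$. Let $U$ be a non-empty open set of positive outcomes, and fix $x\in U$.

*Choice of the travel times.* Write $\min_A L=\min_{i\in A}L_i$. Let $\kappa$ be the infimum of $x\cdot L/\min_AL$ over all $L$ for which $(x,L)$ is stable. Then $\kappa\ge x(A)>0$, so we can choose such an $L$ with $\rho\,x\cdot L<\sigma\kappa\min_AL$. By Lemmas 4 and 10, there is a stable pair $(x,L')$ such that $x\cdot L'$ lies strictly between these two numbers. This gives condition 1. As $\kappa\min_AL'\le x\cdot L'$, it also gives
$$\ell:=\min\nolimits_AL'<\sigma\min\nolimits_AL.\tag{3}$$

*Choice of the weighting.* Write $A=\{i_0,\dots,i_m\}$ with $L'_{i_0}\ge\dots\ge L'_{i_m}=\ell$. Permute the elements of $A$ in $c^0$ such that it has a witness without zero entries satisfying $\delta_{i_0}\ge\dots\ge\delta_{i_m}$. Since $\delta(A)=0$, every prefix $T_j=\{i_0,\dots,i_j\}$ with $j<m$ has $\delta(T_j)>0$.

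Let $c$ be $(\ell/\sigma)\,c^0$ with an additional weight of $L'_{i_j}-L'_{i_{j+1}}$ on each $T_j$. Then $\delta$ is a witness of $c$. The prefixes contribute $L'_i-\ell$ to the degree of $i\in A$, so
$$R_i=\ell-\frac{\ell}{\sigma}(\deg c^0)_i\in[0,\ell/\sigma].$$
By (3), we have $\ell/\sigma<L_i$. After multiplying $c$ by a factor slightly below $1$, we get $0<R_i<L_i$ for all $i\in A$. All weighted sets are types, as the network is rich. For $F=\emptyset$, this completes the proof.

*Keeping $Q$ fixed.* For $F=\{0\}$, we have $R_0=L'_0$ so far. If $L'_0>L_0$, let $\delta_0$ be small and positive. Otherwise, let $\delta_0$ be small and negative, and put a small positive weight on the type $\{0,i_0\}$, so that $0<R_0<L_0$. In both cases, subtract $\delta_0$ from $\delta_{i_0}$. Condition 3 now also holds for $i=0$, and all previous strict inequalities persist. ∎

### 4.3 Arbitrary Networks

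To obtain a paradox without a bound on its size, far fewer overlaps suffice.

**Lemma 13.** *Let $\delta$ have no zero entries and satisfy $\delta(N)=0$. Assume that every route belongs to a type $S$ with $\delta(S)>0$. Then every closed, flexible, time-based model has instances $I'\preceq I$ with $\mathcal C(I')>\mathcal C(I)$ that differ only on routes with $\delta_i>0$.*

*Proof.* Let $U$ be a non-empty open set of positive outcomes. For $x\in U$, choose a stable pair $(x,L)$. Give weight $\gamma>0$ to all types with $\delta(S)>0$, where $\gamma$ is so small that $\gamma\mathbf 1\le\deg c<L$. Lemma 10, with $\lambda$ slightly above $x\cdot L$, gives a stable pair $(x,L')$ with $x\cdot L'>x\cdot L$ and $L\le L'<L+\gamma\mathbf 1$. Then $0<R<L$, and Lemma 11 applies with $\rho=1$ and $F=\{i:\delta_i<0\}$. ∎

This also settles the literal extension of weak Pareto-conformity, in which just one alternative is exchanged.

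**Corollary 14.** *For every flexible time-based model on a rich network with $k\ge2$, replacing only $P_1$ by a faster route with the same overlaps can increase the overall travel time.*

*Proof.* The model is closed by Lemma 4. Apply Lemma 13 with $\delta_1=k$ and $\delta_i=-1$ for $i\ne1$, using the types $\{1,i\}$. ∎

**Theorem 15.** *A network admits a conform model that is closed, flexible and time-based if and only if the User Equilibrium is conform on it.*

*Proof.* The User Equilibrium is closed, flexible and time-based, which gives one direction. Assume that it is not conform. The proof of Lemma 9, before the adjustments, yields a vector $\delta\ne0$ for which every route with $\delta_i<0$ has positive degree. Each such route thus belongs to a type with $\delta(S)>0$. Raise the zero entries of $\delta$ slightly at the expense of a negative entry. The routes with $\delta_i>0$ are covered by their private types, so Lemma 13 applies. ∎

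### 4.4 The Value of the Optimal Ratio

Let $\chi(k)$ be the largest absolute value of an entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$. Alon and Vũ [2] proved that $\chi(k)=k^{(1/2+o(1))k}$, and they used this to bound the degrees of indecomposable regular hypergraphs. Their result also determines the growth of $\rho_k$. For the upper bound, we pass to a vertex of a polyhedron, in the spirit of [10].

**Lemma 16.** *We have $\rho_1=1$, $\rho_2=2$, and $\chi(k)\le\rho_k\le k^2\chi(k)$ for all $k$.*

*Proof.* For the lower bound, take an extremal matrix whose columns indicate sets $S_1,\dots,S_k\subseteq\{1,\dots,k\}$. For some $p$, we have $e_p=\sum_jy_j\mathbf 1_{S_j}$ with $\max_j|y_j|=\chi(k)$. Give weight $|y_j|$ to $S_j$ if $y_j\ge0$, and to $N\setminus S_j$ otherwise. By invertibility, we can prescribe $\delta(S_j)=\pm1$ accordingly and then choose $\delta_0$ such that $\delta(N)=0$. Hence the weighting is unbalanced. Its degree vector is $r\mathbf 1+e_p$ with $r=\sum_{y_j<0}|y_j|$. The maximum degree is at least every single weight, so $\rho_k\ge r+1\ge\chi(k)$.

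For the upper bound, let $c$ be unbalanced, with all entries of $g=\deg c$ in $[\rho-1,\rho]$. Perturb its witness such that $\delta(S)\ne0$ for all non-empty proper $S$. The polyhedron
$$\{\zeta:\ \zeta(N)=0,\ \ \zeta(S)\ge1\text{ whenever }\delta(S)>0\}$$
is non-empty. It contains no line, as every coordinate is bounded on one side. Let $\zeta$ be a vertex. After complementing the tight sets that contain $0$, we see that $(\zeta_1,\dots,\zeta_k)$ solves an invertible $0/1$ system with right-hand sides $\pm1$. Thus $|\zeta_i|\le k\chi(k)$ for $i\ge1$. With $s=\max_ig_i-\min_ig_i\le1$, we get
$$\rho-1+s\le\max_ig_i\le\sum_Sc_S\le\zeta\cdot g=\sum_{i=1}^k\zeta_i(g_i-g_0)\le k^2\chi(k)\,s .$$
Hence $\rho\le k^2\chi(k)$, and in particular $\rho_1=1$.

Finally, let $k=2$ and take a witness without zero entries. If it has only one negative entry, then the corresponding degree is $0$ and $\rho=1$. Otherwise, assume $\delta_0>0>\delta_1,\delta_2$. The only weighted sets containing $1$ or $2$ are $\{0,1\}$ and $\{0,2\}$, so $2(\rho-1)\le\rho$. Giving both sets weight $1$ attains $\rho=2$. ∎

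## 5 Limits of the Impossibility

**A Fixed Original Route.** Theorem 8 fails if only alternatives may be improved, because the agents can treat all alternatives as one. Let $x=(1-\xi,\xi/k,\dots,\xi/k)$, and let $\bar L$ be the average travel time of the alternatives. Then $\bar L-L_0$ is strictly increasing in $\xi$. Let $\xi$ be its zero if there is one. Otherwise, let $\xi=0$ if the difference is always positive and $\xi=1$ if it is always negative.

This model is time-based and non-constant, and it can use all routes. Its overall travel time is at most $L_0$, with equality if $\xi<1$. Faster alternatives do not decrease $\xi$, and thus do not increase the flow on any edge of $Q$. Hence they do no harm if $\xi<1$, and if $\xi=1$ the split does not change. By Corollary 14, no flexible time-based model on a rich network with $k\ge2$ has this property.

**Bounded Exponents.** If the steepness of the costs is bounded in advance, the agents can avoid the paradox by reacting very weakly.

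**Lemma 17.** *For every network and every $\beta\ge1$, there is a flexible, time-based, conform model on the instances that consist of BPR functions with exponents at most $\beta$.*

*Proof.* Let $n=k+1$, $K=\beta(2n)^\beta$ and $\varepsilon=1/(8n(K+1))$, and let all norms be $1$-norms. We require
$$x=\frac{1+\varepsilon}{n}\mathbf 1-\varepsilon\frac{L}{\|L\|},\qquad\text{where }L=L^I(x).$$
A solution exists by Brouwer's theorem, and its entries are at least $1/(2n)$.

Let $(x,L)$ and $(x',L')$ be solutions for $I$ and $I'\preceq I$, respectively. Write $L'-L=E-a$ with $E=L^I(x')-L^I(x)$ and $a\ge0$, and let $h=\|L\|\,\|x'-x\|$. For $y,y'\in[1/(2n),1]$, every allowed cost function satisfies $|\tau(y')-\tau(y)|\le K\tau(y)|y'-y|$. Thus $\|E\|\le Kh$. The defining equation gives
$$h\le2\varepsilon\|L'-L\|\le2\varepsilon(Kh+\|a\|),$$
and hence $h\le4\varepsilon\|a\|$. For $I'=I$, this shows that the solution is unique, so the model is time-based. In general, it gives
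$$\mathcal C(I')-\mathcal C(I)=x'\cdot(E-a)+(x'-x)\cdot L\le(K+1)h-\frac{\|a\|}{2n}\le0 .$$
Every positive $L$ occurs in a stable pair, by a separable instance with affine costs. The model is therefore flexible. ∎

## 6 Conclusion

The dominance principle behind the SAP algorithms is special to a single alternative. On rich networks with arbitrarily steep costs, it fails for every flexible time-based model once a second alternative is suggested. Selfishness does not explain this failure, as the User Equilibrium has the smallest Braess ratio among these models.

Several questions remain open. We have not determined which other models attain the ratio $\rho_k$. For bounded exponents, such as the quadratic costs used in [3], it would be interesting to know how strongly a conform model can react to travel times. Finally, our results do not cover agents who accept several splits in the same instance and let the authority choose among them.

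## References

[1] D. Acemoglu, A. Makhdoumi, A. Malekian, A. Ozdaglar. Informational Braess' paradox: The effect of information on traffic congestion. *Operations Research* 66, 2018.

[2] N. Alon, V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A* 79, 1997.

[3] T. Bläsius et al. A strategic routing framework and algorithms for computing alternative paths. arXiv:2008.10316, 2020.

[4] D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* 12, 1968.

[5] S. Dafermos, A. Nagurney. On some traffic equilibrium theory paradoxes. *Transportation Research Part B* 18, 1984.

[6] X. Di, X. He, X. Guo, H. X. Liu. Braess paradox under the boundedly rational user equilibria. *Transportation Research Part B* 67, 2014.

[7] S. Fujishige, M. X. Goemans, T. Harks, B. Peis, R. Zenklusen. Matroids are immune to Braess' paradox. *Mathematics of Operations Research* 42, 2017.

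[8] A. Gibbard. Manipulation of voting schemes: A general result. *Econometrica* 41, 1973.

[9] A. Knies, J. Lorca, E. Melo. A recursive logit model with choice aversion and its application to transportation networks. arXiv:2010.02398, 2020.

[10] H. Lin, T. Roughgarden, É. Tardos, A. Walkover. Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM Journal on Discrete Mathematics* 25, 2011.

[11] I. Milchtaich. Network topology and the efficiency of equilibrium. *Games and Economic Behavior* 57, 2006.

[12] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29, 1962.

[13] T. Roughgarden. On the severity of Braess's paradox: Designing networks for selfish users is hard. *Journal of Computer and System Sciences* 72, 2006.

[14] Y. Sheffi, C. F. Daganzo. Another "paradox" of traffic flow. *Transportation Research* 12, 1978.

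[15] R. Steinberg, W. I. Zangwill. The prevalence of Braess' paradox. *Transportation Science* 17, 1983.

[16] J. Yao, A. Chen. An analysis of logit and weibit route choices in stochastic assignment paradox. *Transportation Research Part B* 69, 2014.
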